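\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{lmodern}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bm}{\overline{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\sloppy

\title{Energy-efficient Routing of Hybrid Vehicles with Charging Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimum-fuel paths for a vehicle that can turn fuel into electric energy and store it in a bounded battery. Such paths may run through exponentially many cycles. The fully polynomial-time approximation scheme (FPTAS) of Schwan and Strehler relies on two conditions that exclude cycles. We admit all cycles and assume only that charging on an edge can be reduced at no extra cost. For piecewise linear consumption functions we obtain an FPTAS that obeys the battery bounds exactly and returns the path in condensed form. For general functions given by an oracle, the running time depends only logarithmically on a given bound for the number of edges of an optimal path. The scheme extends to a constant number of further non-negative costs such as travel time, each approximated within a factor of $1+\eps$.
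\end{abstract}

\section{Introduction}

A hybrid vehicle can charge its battery on roads where this takes little fuel and spend the charge where it saves much. It may therefore pay to drive a cycle, and even to drive it many times. How many different cycles does a good route need? Can such a route be found without following it edge by edge?

Schwan and Strehler~\cite{SS} modelled this task as a constrained shortest path problem with convertible resources. Their main theorem is an FPTAS under two \textsc{Cycle prevention conditions}. Condition~I asks that every edge can be driven without changing the charge. Condition~II asks that charging on a cycle is always more expensive than what the charge can save on any edge. Together they limit an optimal path to $n-1$ edges, where $n$ is the number of nodes. The authors point out that Condition~II is hard to check and that their guarantee fails without it.

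In this paper, we remove Condition~II. We also replace Condition~I by a \emph{throttling condition}: a vehicle that can charge on an edge can charge any smaller amount at no higher cost. For the continuous, Pareto-optimal control strategies of~\cite{SS}, this follows from Condition~I. Unlike Condition~I, it permits hills that cannot be climbed on an empty battery. With no assumption of this kind, no approximation is possible unless $\mathcal P=\mathcal{NP}$.

Under the throttling condition we prove three results. Firstly, a path of positive fuel consumption can be replaced, at a loss of a factor $1+\eps$, by one that consists of $O(n^2/\eps)$ single edges and at most $2n+1$ repeated cycles (Theorem~\ref{thm:structure}). Secondly, and this is our main result, there is an FPTAS for piecewise linear consumption functions (Theorem~\ref{thm:main}). For general functions given by an oracle, its running time is proportional to $\log L$ for a given bound $L$ on the number of edges of an optimal path, and no deterministic algorithm can avoid this factor (Theorem~\ref{thm:lower}). Thirdly, a constant number of budgets can be met simultaneously up to a factor of $1+\eps$ (Theorem~\ref{thm:budget}). This covers travel times, which were left as future work in~\cite{SS}. The battery bounds are never relaxed.

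\section{Related Work}

Approximation schemes for constrained shortest paths go back to Warburton~\cite{War} and Hassin~\cite{Has}. See~\cite{PY} for several objectives and~\cite{Ash} for a recent near-linear bicriteria algorithm. In these problems optimal paths are simple, so few rounding errors add up.

Closest to our work are~\cite{SS} and its companions. Merting, Schwan and Strehler~\cite{MSS} study nodes at which the resource can be refilled and approximate shortest walks under assumptions on the charging functions. The journal article~\cite{SMS} treats both settings, gives conditions that exclude certain classes of cycles, and derives approximation schemes. We are not aware of an earlier FPTAS that keeps the battery bounds exactly and allows exponentially many cycles.

For electric cars, Eisner, Funke and Storandt~\cite{EFS} describe the effect of a path on a bounded battery, and our Lemma~\ref{lem:profile} is a form of their observation. H\'elou\"et, Markey and Raha~\cite{HMR} and Dorfman et al.~\cite{DKTZ,D25} solve reachability in polynomial time when cycles may gain energy. Dorfman et al.~\cite{D24} add charging stations with prices, extending the gas station problem of Khuller, Malekian and Mestre~\cite{KMM}. In these papers driving itself has no cost, so a cycle may be repeated for free. Approximation with tolls or time limits is raised as a question at the end of~\cite{D24}.

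We borrow three further ideas. Shifting charge between two stations until the battery is empty or full somewhere in between is the exchange argument of~\cite{KMM} and~\cite[Lemma~3.1]{D24}. Treating cheap items fractionally is familiar from knapsack schemes~\cite{IK}. Paths with few repeated cycles are known as linear path schemes in the theory of counter systems~\cite{BFGHM}. Our contribution is a relaxation in which cheap cycles act as charging stations, together with a polynomial catalogue of cycles that can stand in for all others.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m\ge1$ edges, possibly with loops and parallel edges. We are given nodes $s$ and $t$, a capacity $\Bm>0$ and an initial charge $B_0\in[0,\Bm]$. We assume that all nodes are reachable from $s$, so $n\le 2m$. As in~\cite{SS}, each edge $e$ has a fuel consumption $c_{f,e}:[0,1]\to\R_{\ge0}$ and a battery consumption $c_{b,e}:[0,1]\to\R$, both depending on a strategy parameter $\alpha$.

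A \emph{step} is a pair $\sigma=(e,\alpha)$. Its \emph{gain} is $g(\sigma)=-c_{b,e}(\alpha)$. Its \emph{cost} is a vector $c(\sigma)\in\R^d_{\ge0}$ with first component $c_{f,e}(\alpha)$. The dimension $d$ is a constant, and the problem of~\cite{SS} is the case $d=1$. Vectors are compared componentwise, and $\one$ is the all-ones vector.

\begin{definition}
A \emph{path} is a possibly empty sequence of steps whose edges form a walk. Its gain and its cost are the sums over its steps. An $s$-$t$-path is \emph{feasible} if $0\le B_0+g(Q)\le\Bm$ for each of its prefixes $Q$.
\end{definition}

We look for a feasible path of minimum fuel consumption and denote this minimum by $\Omega$. Throughout, $0<\eps\le1$.

\begin{definition}[Throttling condition]
An instance fulfills the \textsc{Throttling condition} if for every step $(e,\alpha)$ and every $y$ with $0\le y<g(e,\alpha)$ there is an $\alpha'$ with $g(e,\alpha')=y$ and $c(e,\alpha')\le c(e,\alpha)$.
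\end{definition}

The strategies in~\cite{SS} are Pareto-optimal, so a smaller gain never takes more fuel, and Condition~II presupposes differentiable functions. Condition~I provides a strategy of gain zero. By the intermediate value theorem, the \textsc{Throttling condition} thus holds in the setting of the FPTAS of~\cite{SS}.

We use two input models. In the \emph{oracle model}, as in~\cite{SS}, operations on the consumption functions take unit time, and so do arithmetic and rounding to integers. We need three kinds of queries: evaluating a step, finding the $\alpha'$ of the \textsc{Throttling condition}, and finding a step of maximum gain on a given edge within a given cost budget. We assume that this maximum is attained unless no step fits the budget. In a \emph{piecewise linear instance}, all functions are continuous and piecewise linear with explicitly listed breakpoints, all data are rational, and we count bit operations. Here each query amounts to a linear program in one variable for each piece.

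It is convenient to let the battery overflow. For a step $\sigma$ and $b\in[0,\Bm]\cup\{-\infty\}$ put
\[
T_\sigma(b)=\begin{cases}\min\{\Bm,\,b+g(\sigma)\}&\text{if } b+g(\sigma)\ge0,\\ -\infty&\text{otherwise.}\end{cases}
\]
For a path $P$, let $T_P$ be the composition of these maps along $P$. It is non-decreasing. Put $u(P)=T_P(\Bm)$, and let $\ell(P)\ge0$ be the maximum of $-g(Q)$ over all prefixes $Q$ of $P$, including the empty one.

\begin{lemma}\label{lem:profile}
If $u(P)\ge0$, then $T_P(b)=\min\{b+g(P),u(P)\}$ for $\ell(P)\le b\le\Bm$, and $T_P(b)=-\infty$ for $b<\ell(P)$.
\end{lemma}

\begin{proof}
Let $g_j$ be the gain of the first $j$ steps. If we ignore the lower bound, induction shows that the charge after $j$ steps is
\[
\min\Bigl\{b+g_j,\ \Bm+\min_{0\le i\le j}(g_j-g_i)\Bigr\}.
\]
The second term is the charge obtained for $b=\Bm$. It is non-negative for all $j$ and equals $u(P)$ at the end. The first term is non-negative for all $j$ exactly if $b\ge\ell(P)$.
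\end{proof}

A \emph{charging cycle} at $v$ is a $v$-$v$-path $C$ with $g(C)>0$ and $\ell(C)\le u(C)$. It need not be simple. Its \emph{power} $C^k$ consists of $k\ge1$ laps, and Lemma~\ref{lem:profile} gives
\begin{equation}\label{eq:power}
T_{C^k}(b)=\min\{b+k\,g(C),\,u(C)\}\qquad\text{for }\ell(C)\le b\le\Bm .
\end{equation}
A \emph{condensed path} is written as a list of single steps and powers of charging cycles, with exponents in binary. Overflow can be removed without expanding the powers.

\begin{lemma}\label{lem:throttle}
Assume the \textsc{Throttling condition}. A condensed $s$-$t$-path $P$ with $T_P(B_0)\ge0$ can be turned into a feasible condensed path of cost at most $c(P)$, with a number of operations linear in its description. The number of powers does not grow, and at most one lap of each power is written out as single steps.
\end{lemma}

\begin{proof}
Suppose that $C^k$ is entered with charge $b$, and let $j=\min\{k,\max\{0,\lfloor (u(C)-b)/g(C)\rfloor\}\}$. By~\eqref{eq:power}, nothing overflows in the first $j$ laps. If $j<k$, then lap $j+1$ already ends with the final charge $u(C)$. We write out this lap and omit the later ones. Now only single steps overflow. If such a step is entered with charge $b'$, we throttle it to the gain $\Bm-b'$. This changes no charge and increases no cost.
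\end{proof}

\section{Cycles in Almost Shortest Paths}\label{sec:cycles}

Even approximate solutions may have to be very long. Let $B_0=0$ and let $\Bm$ be a large integer. Take a loop at $s$ with gain $\alpha$ and fuel $1$, and an edge $(s,t)$ with gain $-(1-\alpha)\Bm$ and fuel $\alpha\Bm^2$. Condition~I holds, and $\Bm$ laps give a total consumption of $\Bm$. Every feasible path with at most $\Bm/2$ laps consumes at least $\Bm^2/2$. We will see that the number of \emph{different} cycles can nevertheless be kept small.

A \emph{state} is a pair $(v,b)\in V\times[0,\Bm]$. The $2n$ states with $b\in\{0,\Bm\}$ are called \emph{anchors}. A charging cycle works in the range $[\ell(C),u(C)]$, and at either end of this range it meets an anchor.

\begin{lemma}\label{lem:anchor}
Let $C$ be a charging cycle and $a\in\{\ell(C),u(C)\}$. Then $C$ splits into paths $Q$ and $R$, in this order, such that $\beta=T_Q(a)\in\{0,\Bm\}$ and $T_R(\beta)\ge a$.
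\end{lemma}

\begin{proof}
In both cases $T_C(a)\ge a$ by~\eqref{eq:power}, so it suffices to find $Q$. For $a=\ell(C)$, take a prefix of gain $-a$. Then $0\le T_Q(a)\le a+g(Q)=0$. For $a=u(C)$ we have $T_C(a)<a+g(C)$. Hence some step overflows, and we let $Q$ end with it.
\end{proof}

We now relax the problem. Cheap cycles may be driven fractionally, and cheap detours through an anchor are free. Given $\tau>0$ and an integer $K$, call a path \emph{$(\tau,K)$-light} if it has cost at most $\tau\one$ and at most $K$ steps.

\begin{definition}
A \emph{$(\tau,K)$-schedule} is a sequence of states from $(s,B_0)$ to a state at $t$ in which consecutive states $(v,b)$ and $(v',b')$ are linked by one of the following moves.
\begin{itemize}
\item A \emph{drive} uses a step $\sigma$ from $v$ to $v'$ with $b'\le b+g(\sigma)$. Its price is $c(\sigma)$.
\item A \emph{drop} has $v'=v$ and $b'\le b$. Its price is $0$.
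\item A \emph{pump} has $v'=v$ and uses a $(\tau,K)$-light charging cycle $C$ at $v$ with $\ell(C)\le b\le b'\le u(C)$. Its price is $(b'-b)\,c(C)/g(C)$.
\item A \emph{jump} uses an anchor $(w,\beta)$ and $(\tau,K)$-light paths $Q$ from $v$ to $w$ and $R$ from $w$ to $v'$ with $T_Q(b)\ge\beta$ and $T_R(\beta)\ge b'$. Its price is $0$.
\end{itemize}
The \emph{price} of a schedule is the sum over its moves. A schedule is \emph{thin} if it has at most $2n$ jumps and at most $d(2n+1)$ pumps.
\end{definition}

The next three lemmas hold for any set of steps with non-negative costs. The first shows that the relaxation is accurate for thin schedules.

\begin{lemma}\label{lem:realize}
A thin $(\tau,K)$-schedule with price $p$ and $N$ drives yields a condensed $s$-$t$-path $P$ with $T_P(B_0)\ge0$ and $c(P)\le p+7dn\tau\one$. It consists of at most $N+4nK$ single steps and one power of the cycle of each pump.
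\end{lemma}

\begin{proof}
Keep the drives, omit the drops, and replace each jump by its two paths. Replace a pump from $b$ to $b'$ by $C^k$ with $k=\lfloor(b'-b)/g(C)\rfloor+1$. By monotonicity and~\eqref{eq:power}, the actual charge after each move is at least the scheduled one. The cost exceeds the price by at most $2\tau\one$ for a jump and $\tau\one$ for a pump. Finally, $4n+d(2n+1)\le7dn$.
\end{proof}

\begin{lemma}\label{lem:thin}
For every $(\tau,K)$-schedule there is a thin one that has no higher price, has no more drives, and pumps only along cycles that are used by pumps of the given schedule.
\end{lemma}

\begin{proof}
The jumps cut a schedule into \emph{blocks}. A block with $k$ pumps has \emph{excess} $\max\{0,k-d\}$. Among all $(\tau,K)$-schedules with the three listed properties, choose one that lexicographically minimizes the number of pumps, the total excess, and the number of jumps.

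Suppose that two jumps use the same anchor. The path $Q$ of the earlier one and the path $R$ of the later one form a single jump, which replaces both and everything in between. This only deletes blocks and jumps, contradicting our choice. So there are at most $2n$ jumps and $2n+1$ blocks. It remains to show that no block has more than $d$ pumps.

Suppose that $\pi_0,\dots,\pi_d$ are successive pumps of one block. For $j=1,\dots,d$, let $S_j$ be the stretch of states from the end of $\pi_{j-1}$ to the start of $\pi_j$. For $z\in\R^d$, add $z_j$ to all charges in $S_j$. The moves within $S_j$ are drives and drops, and their inequalities are unaffected. The price changes by $Az$ for some $d\times d$ matrix $A$. Choose $z\ne0$ in the kernel of the first $d-1$ rows of $A$, with its sign such that $Az\le0$.

Now shift by $\lambda z$, where $\lambda\ge0$ is maximal such that we still have a schedule. This maximum exists because all constraints are weak linear inequalities and the charges are bounded. The price does not increase, and some inequality that depends on $\lambda$ is now tight. If it is the inequality $b\le b'$ of a pump, we delete this pump and have a contradiction.

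Otherwise some state $(v,b)$ in some $S_j$ is an anchor, or it has $b\in\{\ell(C),u(C)\}$ for the cycle $C$ of a pump that starts or ends there. We insert a jump from $(v,b)$ to itself, using empty paths in the first case and Lemma~\ref{lem:anchor} in the second. This splits a block with $k>d$ pumps into blocks with $k_1,k_2\ge1$ pumps. Since $\max\{0,k_1-d\}+\max\{0,k_2-d\}<k-d$, the total excess decreases, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:drives}
For every feasible path $P$ and every $\tau>0$ there is a thin $(\tau,n)$-schedule of price at most $c(P)$ with at most $n\|c(P)\|_1/\tau+6dn^2$ drives.
\end{lemma}

\begin{proof}
The path $P$ is itself a schedule. Among the $(\tau,n)$-schedules of price at most $c(P)$, take one with the fewest drives. By Lemma~\ref{lem:thin} we may assume that it is thin. Its pumps and jumps cut it into at most $(d+1)(2n+1)\le6dn$ runs of drives and drops. Divide each run into groups of $n$ successive drives and a remainder of fewer than $n$ drives.

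In each group some node repeats. So some of its successive drives form a non-empty closed path $C$. Together with the drops between them, they lead from a state $(v,b)$ to a state $(v,b')$ with $b'\le T_C(b)$. If $b'\le b$, a single drop could replace them. Hence, by Lemma~\ref{lem:profile},
\[
\ell(C)\le b<b'\le\min\{b+g(C),u(C)\},
\]
and $C$ is a charging cycle. If $C$ were light, a pump of price at most $c(C)$ could replace these moves. Thus some component of $c(C)$ exceeds $\tau$, and there are at most $\|c(P)\|_1/\tau$ groups.
\end{proof}

For $d=1$, we apply Lemmas~\ref{lem:drives}, \ref{lem:realize} and~\ref{lem:throttle} in turn, with $\tau=\eps F/(7n)$. The resulting bounds are independent of the capacity and the consumption functions.

\begin{theorem}\label{thm:structure}
Assume the \textsc{Throttling condition}. For every feasible path with fuel consumption $F>0$ there is a feasible path with fuel consumption at most $(1+\eps)F$ that consists of $O(n^2/\eps)$ single steps and at most $2n+1$ powers of cycles with at most $n$ edges each.
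\end{theorem}

\section{Complexity Considerations}\label{sec:complexity}

With constant functions and no positive gains, the \textsc{Throttling condition} is void and we obtain the classical constrained shortest path problem. So our problem is $\mathcal{NP}$-hard. Without the condition it cannot even be approximated, by a standard reduction (cf.~\cite{BFLMS}).

\begin{remark}
Given a \textsc{Subset Sum} instance $a_1,\dots,a_r$ with target $\Bm$, let $B_0=0$. Form a chain of $r$ pairs of parallel edges with constant gains $0$ and $a_i$, followed by an edge of gain $-\Bm$, all without fuel consumption. Add an edge $(s,t)$ with gain $0$ and fuel $1$. Then $\Omega=0$ if some subset sums to $\Bm$, and $\Omega=1$ otherwise.
\end{remark}

Our algorithm needs rough bounds on the length and the value of an optimal path. Exponentially large bounds will do.

\begin{lemma}\label{lem:length}
For a piecewise linear instance, one can compute in polynomial time an integer $L$ and rationals $0<\mu\le M$ with the following properties.
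\begin{enumerate}
\item[(a)] For every feasible path $P$ there is one with cost at most $c(P)$ and at most $L$ steps.
\item[(b)] If a feasible path exists, then $\Omega$ is attained and lies in $\{0\}\cup[\mu,M]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Refine the pieces so that all functions of an edge have the same breakpoints. Let $\Delta$ be a common denominator of $B_0$, $\Bm$ and all gains at breakpoints, including $\alpha=0$ and $\alpha=1$. Put $L=dn(\Delta\Bm+1)$.

(a) Let $P$ have $k$ steps. Fix the edge and the piece of each step, and also fix $\alpha$ if the gain is constant on this piece. The feasible charges $(b_1,\dots,b_k)$, with $b_0=B_0$, form a polytope. It is described by bounds on the $b_i$ and on the differences $b_i-b_{i-1}$, and all bounds are multiples of $1/\Delta$. The cost is affine on this polytope. Add the $d-1$ constraints that cost components $2,\dots,d$ do not exceed those of $P$, and take a vertex of minimum fuel consumption.

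At least $k-d+1$ linearly independent bounds are tight at this vertex. View them as edges on $\{0,\dots,k\}$, where a bound on $b_i$ joins $i$ to $0$ and a bound on $b_i-b_{i-1}$ joins $i$ to $i-1$. They form a forest with at most $d$ components. Charges in the same component differ by multiples of $1/\Delta$. Hence at most $L$ different states occur, and we cut out the parts between repeated states.

(b) Apply this argument to fuel alone. Then there is one component, so all charges and gains are multiples of $1/\Delta$. Replace each step by a cheapest one with the same edge and gain. Its fuel consumption is a value at a breakpoint, or the value at a multiple of $1/\Delta$ of the rational affine function that expresses fuel by gain on some piece. All these values have a common denominator $\Delta'$ of polynomial length. Take $\mu=1/\Delta'$ and $M=\mu+L\max_{e,\alpha}c_{f,e}(\alpha)$.
\end{proof}

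In the oracle model, a factor of $\log L$ in the running time is unavoidable.

\begin{theorem}\label{thm:lower}
For every integer $r\ge1$, a deterministic algorithm with approximation ratio $4/3$ needs at least $r$ queries on some instance with two nodes that fulfills the \textsc{Throttling condition}. This holds even if it is told that $\Omega\in[1/2,2]$ and that optimal paths have at most $L=4^{r+1}+2$ steps.
\end{theorem}

\begin{proof}
Let $\Bm=1$ and $B_0=0$. The edge $(s,t)$ has gain $-1$ and fuel $0$. A loop at $s$ has fuel $\alpha+4^{-r-1}$. In instance $0$ its gain is $\alpha$. In instance $j\in\{1,\dots,r\}$ we change the gain only on $I_j=(4^{-j},4^{-j+1})$, where it interpolates linearly through the value $2\cdot4^{-j}$ at $\alpha=\frac54 4^{-j}$. All gain functions are increasing bijections of $[0,1]$ bounded by $2\alpha$, and one lap with $\alpha=1$ always suffices. This gives the \textsc{Throttling condition} and the promised bounds.

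In instance $0$, every feasible path consumes more than $1$. In instance $j$, a path with $4^j/2$ laps consumes at most $\frac58+\frac18=\frac34$. Since the changed gain maps $I_j$ onto itself, each query distinguishes instance $0$ from at most one other instance. An algorithm with fewer than $r$ queries on instance $0$ therefore returns the same path on some instance $j$. There it also consumes more than $1$.
\end{proof}

\section{Constructing an FPTAS}\label{sec:fptas}

Few cycles suffice, but we still have to find them. The best ratio of cost to gain is not enough, since each cycle works only in its own range of charges. We first collect a catalogue of cycles and then compute a path that may use their powers as additional loops. Both phases use the same rounding procedure in the style of~\cite{War,Has}.

For the moment, let a budget $F\in\R^d_{\ge0}$ and an integer $L\ge1$ be given. Put $\eta=1/\lceil36/\eps\rceil$ and $\kappa=\eta/L$. We discard all steps that have positive cost in a component $r$ with $F_r=0$. The other steps get the normalized cost
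\[
\hat c_r(\sigma)=c_r(\sigma)/F_r+\kappa\qquad(r=1,\dots,d),
\]
where $0/0=0$. A query with normalized budget $y\ge\kappa\one$ is an original query with budget $(F_r(y_r-\kappa))_r$, and no step fits any other budget. A path with at most $L$ steps and $c\le F$ has $\hat c\le(1+\eta)\one$. Conversely, $\hat c\le(1+\eps)\one$ implies $c\le(1+\eps)F$. In the next two lemmas, costs, prices and lightness refer to $\hat c$.

We state the rounding procedure for a network on $V$ with $m'\ge m$ arcs, each of which offers a set of \emph{options}. An arc is either an edge of $G$, whose options are its steps, or a loop belonging to a charging cycle $D$, whose options are the powers of $D$. Among the options within a given budget, one has a pointwise largest map $T$: the step of maximum gain, or the highest affordable power. We find and evaluate this \emph{best} option in constant time once $\hat c(D)$, $g(D)$, $\ell(D)$ and $u(D)$ are stored.

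\begin{lemma}\label{lem:round}
Let $x\in\R^d_{>0}$, let $N\ge1$ be an integer, and put $K=N/\eta+3N$. There is a finite family $\W$ of paths composed of options with the following properties.
\begin{enumerate}
\item[(a)] Each member has at most $K$ options and cost at most $(1+3\eta)x$. Any consecutive options of a member form a member, and so do the empty paths.
\item[(b)] For each path $P$ with at most $N$ options and cost at most $x$, some $P'\in\W$ with the same end nodes satisfies $T_{P'}\ge T_P$.
\item[(c)] Given a state $(v,b)$, we can find for all nodes $w$ a $v$-$w$-path $P\in\W$ maximizing $T_P(b)$, or see that none has $T_P(b)\ge0$, with $O(m'(K\eta^{-1}\log K)^d)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q=\eta x/N$ and $J=\{\lfloor(1+\eta)^i\rfloor: i=0,1,\dots\}\cap[1,K]$. For every arc and every $j\in J^d$, select the best option for the budget $(j_rq_r)_r$, if there is one, and give it the weight $j$. Let $\W$ consist of all paths of selected options with total weight at most $K\one$. Since weights are at least $\one$ and $Kq=(1+3\eta)x$, we get~(a).

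For every real $z\ge0$, some number $\lfloor(1+\eta)^i\rfloor$ lies in $[z,(1+\eta)(z+1)]$; take the least $i$ with $(1+\eta)^i\ge\lfloor z\rfloor+1$. For each option $o$ of $P$, round each $\hat c_r(o)/q_r$ up in this way. In every component the rounded values sum to at most $(1+\eta)(N/\eta+N)\le K$. Replacing each option by the one selected for its rounded vector proves~(b).

For~(c), let $\Phi(w,i)$ be the maximum charge at $w$ that is reachable from $(v,b)$ with weight at most $i\in\{0,\dots,K\}^d$. By monotonicity, $\Phi(w,i)$ is the maximum of $T_o(\Phi(w',i-j))$ over all selected options $o$ from some $w'$ to $w$ with weight $j\le i$, and of $b$ if $w=v$. We fill this table in lexicographic order of $i$ and keep pointers. The bound follows from $|J|=O(\eta^{-1}\log K)$.
\end{proof}

We now build the catalogue. Let $X=\{\kappa(1+\eta)^i:i=0,1,\dots\}\cap(0,2]$ and $K_0=n/\eta+3n$. For each $x\in X^d$, let $\W_x$ be the family of Lemma~\ref{lem:round} for the graph $G$ with $N=n$, and do the following.
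\begin{enumerate}
\item For every anchor $(w,\beta)$ and every node $v$, compute the maximum of $T_R(\beta)$ over the $w$-$v$-paths $R\in\W_x$. Let $H_x(v)$ be the set of the at most $2n$ finite values obtained for $v$.
\item For every node $v$ and every $h\in H_x(v)$, compute a $v$-$v$-path $D\in\W_x$ that maximizes $T_D(h)$. If it is a charging cycle, add it to the catalogue.
\end{enumerate}
The catalogue has at most $2n^2|X|^d$ cycles. They were optimized for only a few initial charges, but they serve all others as well.

\begin{lemma}\label{lem:catalogue}
Let $\tau\le1$. A pump of a $(\tau,n)$-schedule can be replaced by a sequence of drops, jumps, and pumps along catalogue cycles, all using $(2\tau,K_0)$-light paths. The price grows by a factor of at most $1+7\eta$.
\end{lemma}

\begin{proof}
Let the pump lead from $(v,b)$ to $(v,b')$ along $C$. As $\kappa\one\le\hat c(C)\le\one$, some $x\in X^d$ satisfies $\hat c(C)\le x\le(1+\eta)\hat c(C)$. By Lemma~\ref{lem:round}(a), all members of $\W_x$ cost at most $(1+7\eta)\hat c(C)$ and are therefore $(2\tau,K_0)$-light. So are all subpaths of $C$. Write $H=H_x(v)$ and $\rho=(1+7\eta)\hat c(C)/g(C)$. We begin with an observation.
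\begin{itemize}
\item[$(*)$] Let $Z$ be $C$ or a charging cycle at $v$ in $\W_x$, and let $a\in\{\ell(Z),u(Z)\}$. Then there is an $h\in H$ with $h\ge a$ such that every state $(v,p)$ with $p\ge a$ leads to $(v,\max\{p,h\})$ at price $0$.
\end{itemize}
Indeed, split $Z$ into $Q$ and $R$ at an anchor $(w,\beta)$ as in Lemma~\ref{lem:anchor}. By Lemma~\ref{lem:round}(a) or~(b), $\W_x$ contains $R$ or a path that is at least as good. So the value $h$ computed for this anchor satisfies $h\ge T_R(\beta)\ge a$. If $h\le p$, no move is needed. Otherwise, since $T_Q(p)\ge\beta$, the path $Q$ and a path attaining $h$ form a jump to $(v,h)$.

We claim that for every $h\in H$ with $h\ge\ell(C)$ and every $p\in[h,\Bm]$, we can get from $(v,p)$ to $(v,b')$ at price at most $\rho\max\{0,b'-p\}$. Together with $(*)$ for $Z=C$ and $a=\ell(C)\le b$, this proves the lemma. We use downward induction on $h$ in the finite set $H$.

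If $p\ge b'$, we drop. If $p<b'$ and $p+g(C)>u(C)$, then $C$ overflows when started with charge $p$. So it passes through an anchor and ends with $u(C)\ge b'$, which is a jump.

In the remaining case, $p<b'$ and $T_C(h)=h+g(C)$. By Lemma~\ref{lem:round}(b), the path $D$ computed for $v$ and $h$ satisfies $T_D(h)\ge h+g(C)$. Lemma~\ref{lem:profile} yields
\[
\ell(D)\le h<u(D)\qquad\text{and}\qquad g(D)\ge g(C).
\]
Thus $D$ is in the catalogue, and $\hat c(D)/g(D)\le\rho$. If $b'\le u(D)$, one pump along $D$ suffices. Otherwise put $p'=\max\{p,u(D)\}<b'$. We reach $(v,p')$ at price at most $\rho(p'-p)$, by a pump along $D$ if $p'>p$. By $(*)$ for $Z=D$ and $a=u(D)$, we continue for free to $(v,\max\{p',h'\})$, where $h'\in H$ and $h'\ge u(D)>h$. By induction, the rest has price at most $\rho(b'-p')$.
\end{proof}

The second phase adds a loop to $G$ for every catalogue cycle. It applies Lemma~\ref{lem:round}(c) to this network and the state $(s,B_0)$, with
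\[
x=(1+23\eta)\one\qquad\text{and}\qquad N=9d^2n^2/\eta .
\]
If $t$ is reached with a non-negative charge, we make the path feasible by Lemma~\ref{lem:throttle} and return it. Otherwise the algorithm \emph{fails}.

\begin{theorem}\label{thm:budget}
Assume the \textsc{Throttling condition} and let $d$ be constant. Given $F\in\R^d_{\ge0}$ and $L$, the algorithm either returns a feasible condensed path of cost at most $(1+\eps)F$ or fails. It does not fail if there is a feasible path with cost at most $F$ and at most $L$ steps. In the oracle model it takes
\[
O\bigl(m\,n^{2d+1}\,\eps^{-4d}\,\Lambda^d\bigr)\quad\text{operations, where }\Lambda=\log(2n/\eps)\log(2L/\eps).
\]
On piecewise linear instances it runs in time polynomial in $1/\eps$ and the encoding length of the instance, $F$ and $L$.
\end{theorem}

\begin{proof}
We use $\eta\le1/7$ throughout. By Lemma~\ref{lem:round}(a), a returned path has $\hat c\le(1+3\eta)(1+23\eta)\one\le(1+36\eta)\one\le(1+\eps)\one$, and hence $c\le(1+\eps)F$.

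Now let $P$ be feasible with $c(P)\le F$ and at most $L$ steps, so that $\hat c(P)\le(1+\eta)\one$. We apply Section~\ref{sec:cycles} to $\hat c$ with $\tau=\eta/(dn)$. Lemma~\ref{lem:drives} gives a $(\tau,n)$-schedule of price at most $(1+\eta)\one$ with at most $2d^2n^2/\eta+6dn^2$ drives. We replace all its pumps by Lemma~\ref{lem:catalogue} and make the resulting $(2\tau,K_0)$-schedule thin by Lemma~\ref{lem:thin}. This adds no drives, and all pumps now use catalogue cycles. Lemma~\ref{lem:realize} gives a path $P'$ with $T_{P'}(B_0)\ge0$ and
\[
\hat c(P')\le\bigl((1+7\eta)(1+\eta)+14\eta\bigr)\one\le(1+23\eta)\one .
\]
It consists of at most $2d^2n^2/\eta+6dn^2+4nK_0+3dn\le N$ options of the extended network. By Lemma~\ref{lem:round}(b), the algorithm does not fail.

We have $|X|=O(\eta^{-1}\log(L/\eta))$. The first phase makes $O(n^2|X|^d)$ calls of Lemma~\ref{lem:round}(c), each with $O(m(n\eta^{-2}\log(n/\eta))^d)$ operations. The second phase takes $O((m+n^2|X|^d)(n^2\eta^{-3}\log(n/\eta))^d)$ operations, and its output has a description of length $O(n^3/\eta^3)$. With $n\le2m$, the bound follows.

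For piecewise linear instances, all budgets in the queries have polynomial encoding length, and therefore so have the selected steps. All exponents are $O(1/\kappa)$. Every finite charge that occurs is $0$, $B_0$ or $\Bm$ plus polynomially many gains of selected steps, each possibly multiplied by an exponent. Hence all numbers have polynomial length.
\end{proof}

It remains to search for the right budget. Let $d=1$, and suppose that an optimal path has at most $L$ steps and that $\Omega\in\{0\}\cup[\mu,M]$. We run the algorithm with precision $\delta=\eps/3$. A failure for a budget $F$ proves $\Omega>F$. We first try $F=0$, where a success yields an optimal path. Otherwise $\Omega\ge\mu$, and we consider the budgets $F_i=\mu(1+\delta)^i$. If $F_0$ succeeds, we are done.

If not, repeated squaring finds the least power of two $I$ with $F_I\ge M$, and $F_I$ succeeds. A binary search that keeps a failing lower and a successful upper index ends with adjacent indices $i-1$ and $i$. The path found for $F_i$ consumes at most $(1+\delta)^2F_{i-1}\le(1+\eps)\Omega$. For piecewise linear instances, Lemma~\ref{lem:length} supplies $L$, $\mu$ and $M$, and the budget $M$ fails exactly if there is no feasible path. We have proved our main result.

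\begin{theorem}\label{thm:main}
Assume the \textsc{Throttling condition}.
\begin{enumerate}
\item[(a)] For piecewise linear instances, one can decide whether a feasible path exists and, if so, compute a feasible condensed path with fuel consumption at most $(1+\eps)\Omega$, in time polynomial in the input size and $1/\eps$.
\item[(b)] In the oracle model, let $L$ and $0<\mu\le M$ be given such that some optimal path has at most $L$ steps and $\Omega\in\{0\}\cup[\mu,M]$. Then such a path can be computed with
\[
O\Bigl(\frac{mn^3}{\eps^4}\,\log\frac{2n}{\eps}\,\log\frac{2L}{\eps}\,\log\Bigl(2+\frac{\log(M/\mu)}{\eps}\Bigr)\Bigr)
\]
operations.
\end{enumerate}
\end{theorem}

The setting of~\cite{SS} is the case $L=n-1$ of part~(b). If no bound $\mu$ is known and the budget $0$ fails, we can find one by halving the budget $M$ until the first failure. This takes $O(1+\log(M/\Omega))$ further runs.

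\section{Travel Times, Tolls and Charging Stations}

A driver will accept charging cycles only as long as they do not take too much time. Since we allowed cost vectors from the start, travel time can simply be a second component.

\begin{corollary}\label{cor:time}
Consider piecewise linear instances with constant $d$ that fulfill the \textsc{Throttling condition}. The following can be done in time polynomial in the input size and $1/\eps$.
\begin{enumerate}
\item[(a)] Given a budget $F$ that some feasible path meets, find a feasible condensed path of cost at most $(1+\eps)F$.
\item[(b)] Let travel times be independent of $\alpha$, and let $\Theta$ be a time limit that some feasible path meets. Find a feasible condensed path with travel time at most $(1+\eps)\Theta$ whose fuel consumption is at most $1+\eps$ times the minimum within the limit $\Theta$.
\end{enumerate}
\end{corollary}

\begin{proof}
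Part~(a) combines Theorem~\ref{thm:budget} and Lemma~\ref{lem:length}(a). For~(b), note that the proof of Lemma~\ref{lem:length}(b) only changes strategies and deletes steps, so it does not increase the travel time. Hence the constrained minimum is attained with at most $L$ steps and lies in $\{0\}\cup[\mu,M]$. We search over the fuel budget as before and keep the time budget at $\Theta$.
\end{proof}

The electric cars of~\cite{D24} also fit our model. There, surplus energy is lost at a full battery. We represent a road of gain $y>0$ by an edge with gain $\alpha y$, and give every other road its constant gain. The first cost component of a road is its toll. A station with unit price $r$ becomes a loop with gain $\alpha\Bm$ and cost $\alpha r\Bm$. The \textsc{Throttling condition} holds, and every travel plan gives a feasible path of the same cost. Conversely, we can follow a feasible path with the full gain on every road and buy only what still fits into the battery, which costs no more.

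Thus, for rational data, Theorem~\ref{thm:main} is an FPTAS for the sum of non-negative tolls and charging costs, even if some cycles gain energy. Corollary~\ref{cor:time}(a) adds a time limit, met up to a factor of $1+\eps$, for fixed driving times and linear charging times. This answers the approximation question from the concluding remarks of~\cite{D24}.

\section{Conclusions and Future Work}

We have shown that cycles need not be excluded in order to approximate energy-optimal paths. If charging can be throttled, a linear number of repeated cycles is almost optimal, and a catalogue computed from the empty and full battery states contains suitable ones. For piecewise linear consumption functions, this gives an FPTAS with exact battery bounds.

Several questions remain. The running time is too high for an on-board unit, and we have not tried to optimize its exponents. Theorem~\ref{thm:lower} concerns only oracles, so a strongly polynomial scheme for piecewise linear instances may exist. We also do not know whether exactly optimal paths always have a condensed form of polynomial size. Finally, Lemma~\ref{lem:thin} uses that consumption is independent of the current charge, and more detailed battery models would require a different exchange argument.

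\end{document}
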